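\documentclass[onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Short Proofs for Bandits under Action Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multi-armed bandit (MAB) model of Hanna, Karakas, Yang and Fragouli, in which each instruction of the learner is erased with probability $\epsilon$ and the agent keeps playing the last arm it received. We give shorter proofs of all three of their theorems: the guarantee for a repetition layer on top of an arbitrary MAB algorithm, the bound for lingering successive elimination that yields regret $\tilde O(\sqrt{KT}+K/(1-\epsilon))$, and the $\Omega(K/(1-\epsilon))$ lower bound. The algorithms and their parameters are unchanged. In both upper bounds the channel is removed by a single fact: the arm played is either the arm sent now or the arm sent a fixed number of rounds ago. The lower bound reduces to estimating one expectation, and extends to every horizon and erasure probability. The only outside result used in the three proofs is Hoeffding's inequality.
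\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner chooses among $K$ arms for $T$ rounds and tries to earn nearly as much as the best arm. When a remote agent pulls the arms, some of the learner's instructions may never arrive. Hanna, Karakas, Yang and Fragouli \cite{source} model this with an erasure channel that gives no acknowledgments. After an erasure the agent repeats its previous arm, so the learner sees every reward but cannot be sure which arm produced it.

They prove that repeating instructions protects any MAB algorithm, and that an elimination algorithm pays only an additive $\tilde O(K/(1-\epsilon))$ for the erasures, which cannot be avoided. Each of their proofs conditions on an event about the channel and then studies the learner under the conditional law. We ask (i) whether the channel can be dealt with once, without reference to a particular algorithm, and (ii) whether the lower bound needs any optimization over policies.

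Our contributions, with theorems numbered as in \cite{source}, are the following.
\begin{itemize}
\item We prove a short pathwise comparison between a run with erasures and a run without them (Lemma~\ref{lem}). The guarantee for the repetition layer (Theorem~\ref{thm:repeat}) follows by taking expectations.
\item We derive the high-probability bound for lingering elimination (Theorem~\ref{thm:lsae}) from the same lemma and a calculation in which erasures do not appear.
\item We prove the lower bound (Theorem~\ref{thm:lower}) by counting the distinct arms that the agent plays. This is the largest simplification. It gives an explicit constant and removes the restrictions on $\epsilon$ and $T$.
\end{itemize}
Two worst-case consequences are printed in \cite{source} without a factor $\sqrt{\log T}$. We state them with this factor, and explain after each why it is needed.

\subsection{Related Work}

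{\bf MAB with Action Erasures.}
The model, both algorithms and the three theorems are due to \cite{source}. We also keep from that paper the union bound over long bursts of erasures and the hard instances with one rewarding arm. The multi-agent extension in \cite{multi} likewise conditions on a good event for the channel. The work in \cite{feedback} extends the lower bound to learners who observe the erasures. It already counts delivered instructions and compares with a policy that sees only zero rewards, but retains the conditional min--max problem of \cite{source}. Wrappers that reproduce a noiseless run exactly appear in \cite{actuation}, for best-arm identification with zero-error codes. There is also a journal paper on the erasure model \cite{journal}, whose text we have not consulted; our comparisons are with \cite{source,multi,feedback}.

{\bf Standard MAB Techniques.}
Drawing all rewards in advance and proving concentration on the resulting table is a textbook device \cite{LS,slivkins}. The elimination inequalities in Section~\ref{sec:lsae} are the usual ones \cite{evendar,ortner}. Comparing with an instance whose arms are all equal goes back at least to \cite{acfs}. The closest argument to our lower bound that we know is that of Guan \cite[Corollary~7]{guan}, who counts the arms covered along an all-zero transcript in a probing model with erased \emph{observations}. We apply this kind of count to erased \emph{actions}.

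\subsection{Paper Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:idea} identifies the steps to be removed and proves the comparison lemma. Sections~\ref{sec:repeat} and~\ref{sec:lsae} treat the two algorithms, and Section~\ref{sec:lower} treats the lower bound.

\section{Problem Formulation}\label{sec:model}

\noindent{\bf Bandit Instance.}
There are $K\ge2$ arms and $T\ge2$ rounds. Playing arm $a$ in round $t$ yields the reward $X_{t,a}\in[0,1]$. The entries of this table are independent, and $X_{1,a},\dots,X_{T,a}$ share an unknown distribution with mean $\mu_a$. We fix a best arm $a^\star$ and write $\Delta_a=\mu_{a^\star}-\mu_a\in[0,1]$.

\noindent{\bf Channel and Agent.}
In round $t$ the learner sends an arm $a_t$, determined by its random seed and the earlier rewards. The instruction is erased with probability $\epsilon\in[0,1)$, independently across rounds, and is otherwise \emph{delivered}. The agent plays $\tilde a_t=a_t$ after a delivery and $\tilde a_t=\tilde a_{t-1}$ after an erasure, starting from a uniformly random $\tilde a_0$. The learner observes only $r_t=X_{t,\tilde a_t}$. The table, the seed, the erasures and $\tilde a_0$ are mutually independent.

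\noindent{\bf Performance Metric.}
The regret is $R_T=\sum_{t=1}^T\Delta_{\tilde a_t}$. The \emph{clean run} is the run of the same learner, with the same parameters, seed and table, in which every instruction is delivered. We denote its regret by $R_T^0$.

\noindent{\bf Repetition Length.}
Logarithms are natural. Both algorithms use $\alpha=\lceil 2\log T/\log(1/\epsilon)\rceil$, read as $1$ when $\epsilon=0$. For $\epsilon>0$ we have
\begin{equation}\label{eq:log}
1-\epsilon\le\log(1/\epsilon)\le(1-\epsilon)/\epsilon .
\end{equation}
Since $2\log T\ge1$, it follows that
\begin{equation}\label{eq:alpha}
\epsilon^\alpha\le T^{-2}
\qquad\text{and}\qquad
\frac{\epsilon}{1-\epsilon}\le\alpha\le\frac{4\log T}{1-\epsilon}.
\end{equation}

\section{Motivation and Main Idea}\label{sec:idea}

Erasures cause two difficulties. A reward may be credited to the wrong arm, and the agent may stay on a poor arm after the learner has left it. In \cite{source} these are handled separately, and anew for each algorithm. Table~\ref{tab} lists the steps that we replace.

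\begin{table}[h]
\centering
\caption{Steps of the earlier proofs and their replacements.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{0.52\textwidth}|p{0.27\textwidth}|}
\hline
Theorem & Earlier steps & Here\\
\hline
\ref{thm:repeat} & Condition on an erasure event, identify the conditional law of the rewards, and count consecutive plays. & Lemma~\ref{lem}.\\
\hline
\ref{thm:lsae} & Condition on another erasure event, identify the law again, prove concentration under it, solve for the elimination batch, and compare the agent's pulls with the learner's. & Lemma~\ref{lem}, concentration on fixed intervals, and one bound on block lengths.\\
\hline
\ref{thm:lower} & Introduce three families of events, select half of the arms, pose a conditional min--max problem over policies, and reduce it to a nonadaptive partition problem. The version in \cite{feedback} also uses a binomial estimate and Yao's principle. & The expected number of distinct arms played.\\
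\hline
\end{tabular}
\end{table}

\noindent{\bf Lingering Learners.}
Let $w\ge1$ be an integer. We call a learner \emph{$w$-lingering} if it works in consecutive blocks of at least $w$ rounds, sends a single arm throughout each block, and never reads the first $w-1$ rewards of a block. Arms and block lengths may depend on the seed and on the rewards read so far. The horizon may cut the last block short. For such learners, the relation \eqref{eq:two} below settles both difficulties.

\begin{lemma}\label{lem}
With probability at least $1-T\epsilon^w$, a $w$-lingering learner sends the same arms as in its clean run and satisfies
\[
R_T\le 2R_T^0+w .
\]
\end{lemma}

\noindent\textit{Proof.}
Regard the rounds $t\le0$ as one more block, in which $a_t=\tilde a_0$ is sent and delivered. By the union bound, with probability at least $1-T\epsilon^w$ each window $\{t-w+1,\dots,t\}$, $1\le t\le T$, contains a delivery. In that case $\tilde a_t$ is an arm sent within its window. A window meets at most two blocks, so
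\begin{equation}\label{eq:two}
\tilde a_t\in\{a_{t-w+1},\,a_t\}\qquad\text{for }1\le t\le T.
\end{equation}
Whenever the learner reads $r_t$, the whole window lies in one block, and \eqref{eq:two} gives $r_t=X_{t,a_t}$. By induction on $t$, the learner therefore acts as in its clean run, and $\sum_{t=1}^T\Delta_{a_t}=R_T^0$. Using \eqref{eq:two} again,
\[
R_T\le\sum_{t=1}^T\left(\Delta_{a_{t-w+1}}+\Delta_{a_t}\right)\le 2R_T^0+w .\qquad\blacksquare
\]

\section{Repeat-the-Instruction Module}\label{sec:repeat}

Algorithm~\ref{alg:repeat} is the generic layer of \cite{source}. It stretches each step of a given MAB algorithm ALG over $\alpha$ rounds.

\begin{algorithm}[h]
\caption{Repeat-the-Instruction \cite{source}}\label{alg:repeat}
Start ALG with horizon $n=\lceil T/\alpha\rceil$. For $j=1,\dots,n$, stopping after round $T$:
\begin{itemize}
\item Obtain the next arm $b_j$ from ALG and send it for $\alpha$ rounds.
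\item Return the last of the $\alpha$ rewards to ALG.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:repeat}
Suppose that, without erasures, ALG has expected regret at most $R_n^{\mathrm{ALG}}(\{\Delta_a\}_{a=1}^K)$ over $n$ rounds on every instance with gaps $\{\Delta_a\}_{a=1}^K$. Then Algorithm~\ref{alg:repeat} satisfies
\[
\E[R_T]\le 2\alpha R^{\mathrm{ALG}}_{\lceil T/\alpha\rceil}(\{\Delta_a\}_{a=1}^K)+\alpha+1 .
\]
\end{theorem}

\noindent\textit{Proof.}
In the clean run ALG receives the fresh sample $X_{j\alpha,b_j}$ after choosing $b_j$, so it faces the ordinary bandit. As $R_T^0\le\alpha\sum_{j=1}^n\Delta_{b_j}$ in that run, we have $\E[R_T^0]\le\alpha R_n^{\mathrm{ALG}}$. The learner is $\alpha$-lingering, and $R_T\le T$ always. Lemma~\ref{lem} and \eqref{eq:alpha} give
\[
\E[R_T]\le2\E[R_T^0]+\alpha+T\cdot T\epsilon^\alpha\le2\alpha R_n^{\mathrm{ALG}}+\alpha+1.\qquad\blacksquare
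\]

\begin{corollary}\label{cor}
If ALG has worst-case expected regret $O(\sqrt{Kn})$ over $n$ rounds, then Algorithm~\ref{alg:repeat} has expected regret $O(\sqrt{\alpha KT})=O(\sqrt{KT\log T/(1-\epsilon)})$.
\end{corollary}

For $\alpha\le T$ this follows from Theorem~\ref{thm:repeat} and $n\le2T/\alpha$. For $\alpha>T$ it follows from $R_T\le T$.

\smallskip
\noindent{\bf Observation.}
The factor $2$ in Theorem~\ref{thm:repeat} can be dropped, although we do not need this below. The erasure in round $t$ is independent of $(a_t,\tilde a_{t-1})$, so $\E[\Delta_{\tilde a_t}]=(1-\epsilon)\E[\Delta_{a_t}]+\epsilon\E[\Delta_{\tilde a_{t-1}}]$. Summing over $t$ yields
\[
\E[R_T]=\sum_{t=1}^T\E[\Delta_{a_t}]+\frac{\epsilon}{1-\epsilon}\,\E[\Delta_{\tilde a_0}-\Delta_{\tilde a_T}].
\]
By Lemma~\ref{lem} the sum is within $1$ of $\E[R_T^0]$. Hence $|\E[R_T]-\E[R_T^0]|\le\alpha+1$ by \eqref{eq:alpha}.

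This also shows that the logarithm in Corollary~\ref{cor}, which is absent from \cite[Corollary~1]{source}, is necessary. Fix $K$ and $\epsilon=1/2$. The classical lower bound of \cite{acfs}, applied to the first $\lfloor T/\alpha\rfloor$ steps of ALG, gives an instance with $\E[R_T^0]=\Omega(\sqrt{KT\log T})$. This holds even when ALG has worst-case regret $O(\sqrt{Kn})$, as in \cite{moss}.

\section{The Lingering SAE (L-SAE) Algorithm}\label{sec:lsae}

Algorithm~\ref{alg:lsae} is the variant of successive arm elimination (SAE) proposed in \cite{source}. We write
\[
L=\log(KT),\qquad M_i=\alpha4^i,\qquad \rho_i=2\sqrt{L/M_i}.
\]
Our analysis uses Hoeffding's inequality \cite{hoeffding}: an average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2mx^2}$.

\begin{algorithm}[h]
\caption{Lingering SAE \cite{source}}\label{alg:lsae}
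Start with $A=\{1,\dots,K\}$. For batches $i=1,2,\dots$, stopping after round $T$:
\begin{itemize}
\item Send each $a\in A$ for a block of $M_i$ rounds. Let $\mu_a^{(i)}$ be the average reward over the second half of its block.
\item Keep in $A$ the arms $a$ with $\max_{b\in A}\mu_b^{(i)}-\mu_a^{(i)}\le2\rho_i$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:lsae}
There is a universal constant $c$ such that, with probability at least $1-1/T$, Algorithm~\ref{alg:lsae} satisfies
\[
R_T\le c\left(\frac{K\log T}{1-\epsilon}+\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}\right).
\]
\end{theorem}

\noindent\textit{Proof.}
If $K>T$, the bound follows from $R_T\le T$. So assume $K\le T$, which gives $L\le2\log T$.

By Hoeffding's inequality, except with probability $KT^2\cdot2e^{-4L}\le1/(4T^2)$, the average of $X_{t,a}$ over every interval of $m$ rounds is within $\sqrt{2L/m}$ of $\mu_a$, for all $a$ and $m$. Consider the clean run on such a table. Taking $m=M_i/2$, every estimate $\mu_a^{(i)}$ is within $\rho_i$ of $\mu_a$. Thus no estimate exceeds that of $a^\star$ by more than $2\rho_i$, and $a^\star$ is always kept. A suboptimal arm $a$ that is kept after batch $i$ then satisfies
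\[
\Delta_a\le\mu_{a^\star}^{(i)}-\mu_a^{(i)}+2\rho_i\le4\rho_i,
\qquad\text{so}\qquad M_{i+1}\le256L/\Delta_a^2 .
\]
The scheduled block lengths of $a$ start at $4\alpha$ and sum to at most $4/3$ of the last one. In the clean run, $a$ is therefore played at most
\begin{equation}\label{eq:pulls}
\tfrac43\left(4\alpha+256L/\Delta_a^2\right)
\end{equation}
times.

The learner is $2\alpha$-lingering because $M_i/2\ge2\alpha$. By Lemma~\ref{lem}, outside a further event of probability at most $T\epsilon^{2\alpha}\le T^{-3}$,
\[
R_T\le2\alpha+\frac83\sum_{a:\Delta_a>0}\left(4\alpha\Delta_a+\frac{256L}{\Delta_a}\right).
\]
The two failure probabilities add up to less than $1/T$, and \eqref{eq:alpha} gives the stated form. \hfill$\blacksquare$

\smallskip
For a worst-case bound, let $\theta=\sqrt{KL/T}$. Arms with $\Delta_a\le\theta$ contribute at most $T\theta$ to $R_T^0$. By \eqref{eq:pulls}, the others contribute at most $\frac43K(4\alpha+256L/\theta)$. Hence, with the same probability,
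\begin{equation}\label{eq:worst}
R_T=O\left(\sqrt{KT\log T}+\frac{K\log T}{1-\epsilon}\right).
\end{equation}

\noindent{\bf Observation.}
The bound \eqref{eq:worst} is the $\tilde O$ rate announced in \cite{source}. The remark following Theorem~2 there omits the logarithm under the square root, but L-SAE needs it. Take $K=2$, $\epsilon=T^{-2}$ and $T$ large. Let the arm served first in each batch always pay $0$, and let the other always pay $4\sqrt{L/T}$. With probability at least $1-1/T$ nothing is erased. Every completed batch has $M_i\le T$, so neither arm is eliminated. The worse arm then takes at least half of the rounds, and $R_T\ge2\sqrt{TL}$.

\section{Lower Bound}\label{sec:lower}

The agent can move to a new arm only when an instruction is delivered. It thus needs on the order of $K/(1-\epsilon)$ rounds to visit most of the arms, and the only rewarding arm may be among those it has missed.

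\begin{theorem}\label{thm:lower}
For every $\epsilon\in[0,1)$, every horizon $T$ and every policy, possibly randomized, there is a $K$-armed instance on which
\[
\E[R_T]\ge\frac14\min\left\{T,\frac{K}{4(1-\epsilon)}\right\}.
\]
In particular, if $\epsilon\ge1/2$ and $T\ge\frac{K}{4\log(1/\epsilon)}$, then $\E[R_T]\ge\frac{K}{32(1-\epsilon)}$.
\end{theorem}

\noindent\textit{Proof.}
Let $n=\min\{T,\lceil K/(4(1-\epsilon))\rceil\}$. Run the policy on the instance whose rewards are all $0$, and let $S=\{\tilde a_1,\dots,\tilde a_n\}$. After round $1$ each new element of $S$ requires a delivery, so
\[
\sum_{a=1}^K\Prob[a\in S]=\E|S|\le1+(n-1)(1-\epsilon)\le1+\frac K4\le\frac{3K}4 .
\]
Hence some arm $a$ has $\Prob[a\notin S]\ge1/4$. Change the reward of this arm to the constant $1$, and rerun the policy with the same seed, erasures and $\tilde a_0$. If $a\notin S$, the first $n$ rounds of the first run use no altered entry of the table, so the second run repeats them and loses $1$ in each. On the new instance, therefore, $\E[R_T]\ge n/4$.

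Finally, for $\epsilon\ge1/2$, \eqref{eq:log} gives $\log(1/\epsilon)\le2(1-\epsilon)$. The condition on $T$ then implies $T\ge K/(8(1-\epsilon))$, which gives the last claim. \hfill$\blacksquare$

\smallskip
The proof is unchanged if the learner observes the erasures, so it also gives the $\Omega(K/(1-\epsilon))$ bound of \cite{feedback}. The classical $\Omega(\min\{T,\sqrt{KT}\})$ lower bound \cite{acfs} remains valid under erasures, since a learner with a perfect channel can simulate both the erasures and the agent. Together with \eqref{eq:worst} and $R_T\le T$, these bounds show that the minimax expected regret is $\min\{T,\sqrt{KT}+K/(1-\epsilon)\}$, up to a factor $O(\log T)$.

\begin{thebibliography}{99}

\bibitem{source}
O.~A. Hanna, M.~Karakas, L.~F. Yang, and C.~Fragouli, ``Learning for bandits under action erasures,'' arXiv:2406.18072, 2024. See also ``Multi-arm bandits over action erasure channels,'' in \emph{Proc. IEEE ISIT}, 2023, pp. 1312--1317.

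\bibitem{multi}
O.~A. Hanna, M.~Karakas, L.~F. Yang, and C.~Fragouli, ``Multi-agent bandit learning through heterogeneous action erasure channels,'' in \emph{Proc. AISTATS}, 2024, pp. 3898--3906.

\bibitem{feedback}
M.~Karakas, O.~Hanna, L.~F. Yang, and C.~Fragouli, ``Does feedback help in bandits with arm erasures?'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2504.20894.

\bibitem{actuation}
M.~Karakas, O.~Hanna, L.~F. Yang, and C.~Fragouli, ``Best-arm identification with noisy actuation,'' arXiv:2604.02255, 2026.

\bibitem{journal}
M.~Karakas, O.~Hanna, L.~F. Yang, and C.~Fragouli, ``Fundamental limits of learning under erasure-constrained communication channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2026.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{slivkins}
A.~Slivkins, ``Introduction to multi-armed bandits,'' arXiv:1904.07272, 2019.

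\bibitem{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp. 1079--1105, 2006.

\bibitem{ortner}
P.~Auer and R.~Ortner, ``UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem,'' \emph{Period. Math. Hungar.}, vol.~61, pp. 55--65, 2010.

\bibitem{acfs}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, pp. 48--77, 2002.

\bibitem{guan}
Y.~Guan, ``Bandits with probing: Optimal coverage and the role of feedback,'' arXiv:2609.15248, 2026.

\bibitem{moss}
J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp. 13--30, 1963.

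\end{thebibliography}

\end{document}
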